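# Exploration by Disagreement in Distributed Cooperative Multiarmed Bandits: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that estimate mean rewards by running consensus never fully agree, because each overweights recent rewards from nearby. We ask how much exploration this disagreement causes by itself. We consider two Gaussian arms with gap $\Delta$ and $M$ agents on a class of networks that includes complete graphs, expanders, and tori of dimension at least three. The answer depends on one spectral quantity $\epsilon$, derived from the explore-exploit centrality of Landgren, Srivastava, and Leonard. With any exploration bonus, or none, the group samples both arms at a linear rate for order $\min\{\epsilon,\sqrt{\epsilon/M}/\Delta\}$ rounds. From this we determine the regret of coop-UCB2 up to constant factors. Its network term is $\sqrt{M\epsilon}$, whereas the known upper bound is exponential in the centrality. We also show that with the bonus removed, the group abandons the best arm with probability $\exp(-\Theta(1+M\Delta^2+\Delta\sqrt{M\epsilon}))$, up to a constant factor.

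## I. Introduction

A group that learns from its own choices must divide its effort between the option that looks best and options that might be better. The multiarmed bandit (MAB) problem is the standard model of this tradeoff. Exploration is usually supplied by design, through a bonus added to the estimated reward of rarely sampled arms. In a network there is a second source: agents with slightly different estimates may choose different arms.

For a single agent, Lai and Robbins [1] showed that logarithmic regret is unavoidable, and Auer *et al.* [2] attained it in finite time with the upper confidence bound (UCB) algorithm. Han *et al.* [3] gave a precise description of the regret of UCB.

Landgren *et al.* [4]–[6] combined UCB with running consensus [7] to obtain the coop-UCB, coop-UCB2, and coop-UCL algorithms. Their bounds depend on a nodal explore-exploit centrality $\epsilon_c^k$. For coop-UCB2, with the tuning used in [5], [6], the bound contains $\sum_k\exp((\epsilon_c^k)^2)$, and on a graph of bounded degree $\epsilon_c^k$ is at least of order $M$. Martínez-Rubio *et al.* [8] obtained a better bound with the DDUCB algorithm, which withholds rewards until they are well mixed. Barnea *et al.* [9] studied individual regret under message passing. These upper bounds do not reveal whether the centrality is a real cost of running consensus. We know of no lower bound that involves it.

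Agents that use no bonus have also been studied. Banihashem *et al.* [10] bounded from below the probability that myopic agents with a common history abandon the best arm. Bala and Goyal [11] considered myopic agents that observe only their neighbors, and simulations of that model show that sparse networks can be more reliable [12], [13]. Under running consensus, by contrast, every reward eventually reaches every agent with equal weight.

In this paper we ask how much exploration is produced by the errors of running consensus. We answer the question for two arms under a transience condition on the network, and make three contributions.

First, we prove that disagreement forces the group to sample both arms, for a length of time set by the centrality. The mechanism resembles a Pólya urn. Up to summable errors, an agent selects its less sampled arm with probability at least that arm's share of the past samples.

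Second, we give matching upper and lower bounds on the regret of coop-UCB2. The exponential term is replaced by $\sqrt{M\epsilon}$, and no choice of bonus removes this term.

Third, we determine the order of the failure exponent when the bonus is dropped. On bounded-degree expanders it is $M\Delta$ for small gaps, compared with $M\Delta^2$ under exact averaging.

Section II states the problem and Section III describes the estimator and the networks. Section IV proves the exploration theorem. Sections V and VI treat coop-UCB2 and its greedy counterpart. Section VII gives examples and Section VIII concludes.

## II. Cooperative Multiarmed Bandit Problem

There are $M\ge2$ agents on the nodes of a connected undirected graph with Laplacian $L$. There are two arms with means $m_1>m_2$. Write $\Delta=m_1-m_2$, $\Delta_1=0$, and $\Delta_2=\Delta$. At time $t$ agent $k$ selects arm $i^k(t)$ and receives $r^k(t)=m_{i^k(t)}+z^k(t)$, where the $z^k(t)$ are independent standard Gaussian variables. Any other known variance is handled by rescaling. Let $\mathcal F_t$ be generated by the noise up to time $t$.

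Let $\xi_i^k(t)=\mathbb 1(i^k(t)=i)$ and $\bar n_i(t)=\frac1M\sum_{s\le t}\sum_k\xi_i^k(s)$. The expected cumulative regret of the group is
$$R(T)=M\Delta\,\mathbb E[\bar n_2(T)].$$

## III. Cooperative Estimation of Mean Rewards

### A. Estimation Algorithm and Index Policies

As in [5], let $P=I-\frac{\kappa}{d_{\max}}L$ with $\kappa\in(0,1]$. This matrix is symmetric and stochastic. We assume that its eigenvalues satisfy $\lambda_1=1$ and $|\lambda_p|<1$ for $p\ge2$, and we denote orthonormal eigenvectors by $\mathbf u_p$. Starting from zero, the agents compute
$$\hat{\mathbf n}_i(t)=P\big(\hat{\mathbf n}_i(t-1)+\boldsymbol\xi_i(t)\big),\qquad \hat{\mathbf s}_i(t)=P\big(\hat{\mathbf s}_i(t-1)+\boldsymbol\xi_i(t)\circ\mathbf r(t)\big),$$
where $\circ$ is the entrywise product, and set $\hat\mu_i^k=\hat s_i^k/\hat n_i^k$.

All agents select one arm at time 1 and the other at time 2, in either order. Thus $\hat n_i^k(t)\ge1$ for $t\ge2$, and $\hat n_1^k(t)+\hat n_2^k(t)=t$. At time $t+1\ge3$ agent $k$ maximizes $\hat\mu_i^k(t)+C_i^k(t)$, with ties broken by a fixed rule.

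We call this an *index policy* if $C_i^k(t)$ is a nonnegative, nonincreasing function of $\hat n_i^k(t)$. The function may depend on $k$ and $t$, but not on $i$. Examples are coop-UCB, coop-UCL with uninformative priors, and coop-UCB2, for which
$$C_i^k(t)=\sqrt{2\gamma\,\frac{\hat n_i^k(t)+f(t)}{M\hat n_i^k(t)}\,\frac{\ln t}{\hat n_i^k(t)}}. \tag{1}$$
Here $\gamma>1$ absorbs the factor $1/G(\eta)$ of [5]. We allow any nondecreasing $f\ge0$ with $f(2t)\le2f(t)$ for $t\ge2$. This includes $\sqrt{\ln t}$ and all nonnegative constants.

### B. Disagreement in the Network

Write $P^s_{kj}$ for the entries of $P^s$, and define
$$\epsilon^k=M\sum_{p\ge2}\frac{\lambda_p^2\,(u_p^k)^2}{1-\lambda_p^2}=M\sum_{s\ge1}\Big(P^{2s}_{kk}-\frac1M\Big).$$
This is the sum of the diagonal terms in the double sum that defines $\epsilon_c^k$ in [5]. Our results are stated in terms of
$$\epsilon=1+\frac1M\sum_k\epsilon^k=1+\sum_{p\ge2}\frac{\lambda_p^2}{1-\lambda_p^2},\qquad v=\sqrt{\epsilon/M}.$$

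**Assumption 1 (*Uniform Transience*).** There are $A\ge1$ and $\beta\in(0,1]$ such that, for all $k$ and all $s\ge1$,
$$P^2_{kk}\ge v^2/A,\qquad P^{2s}_{kk}-1/M\le Av^2s^{-1-\beta}.$$

The assumption is in force throughout, and Section VII verifies it for several families. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $A$ and $\beta$, and on the parameters $\gamma$ and $\vartheta$ where these appear. In particular, they do not depend on $M$, $\epsilon$, $\Delta$, $T$, or $f$.

### C. Analysis of the Estimation Error

Let $J=\mathbf 1\mathbf 1^\top/M$ and $\tilde P=P-J$. In the manner of [14], we split the error $N_i^k=\hat s_i^k-m_i\hat n_i^k$ into its network average $\bar N_i$ and the disagreement $D_i^k=N_i^k-\bar N_i$. Then
$$\mathbf D_i(t)=\tilde P\big(\mathbf D_i(t-1)+\boldsymbol\xi_i(t)\circ\mathbf z(t)\big). \tag{2}$$
Let $W=\sum_{r\ge1}\tilde P^{2r}$ and $H_i(t)=\mathbf D_i(t)^\top W\mathbf D_i(t)$. We say that $Z$ is sub-Gaussian with parameter $\sigma^2$ if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

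**Proposition 1 (*Estimation Error*).** The following statements hold.

(i) For $s\ge2$, $|P^s_{kj}-1/M|\le9Av^2s^{-1-\beta}$.

(ii) For deterministic $\alpha_{js}$, the sum $\sum_{j,s}\alpha_{js}\xi_i^j(s)z^j(s)$ is sub-Gaussian with parameter $\sum\alpha_{js}^2$ and has variance $\sum\alpha_{js}^2\mathbb E\xi_i^j(s)$. In particular, $\mathbb E[N_i^k(t)^2]\le Kv^2+2\mathbb E[\bar n_i(t)]/M$.

(iii) $\mathbb E\big[H_i(t)+\|\mathbf D_i(t)\|^2\,\big|\,\mathcal F_{t-1}\big]\le H_i(t-1)+K\epsilon\,(\bar n_i(t)-\bar n_i(t-1))$.

(iv) $(\mathbb E[H_i(t)^2])^{1/2}\le K\epsilon t$.

**Proof:** The matrix $P^{2r}-J$ is positive semidefinite, so its entries are bounded in modulus by its largest diagonal entry. Multiplication by $P$ preserves this bound. Taking $r=\lfloor s/2\rfloor\ge s/3$ gives (i).

Statement (ii) follows by successive conditioning, since $\boldsymbol\xi_i(s)$ is $\mathcal F_{s-1}$-measurable. For its last claim, apply it to $D_i^k$ and $\bar N_i$, using $\sum_j(\tilde P^r_{kj})^2=P^{2r}_{kk}-1/M$.

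We have $\tilde P(I+W)\tilde P=W$. By (2), the left side of (iii) therefore equals $H_i(t-1)+\sum_jW_{jj}\xi_i^j(t)$. Assumption 1 gives $W_{jj}\le Kv^2$, which proves (iii).

Finally, $H_i(t)=\sum_{r\ge1}\sum_k(\tilde P^r\mathbf D_i(t))_k^2$. By (ii), the $(r,k)$ term has $L^2$ norm at most $K\sum_{s\le t}\tilde P^{2(r+s)}_{kk}$. Summing gives (iv). $\square$

Listing the rewards of arm $i$ in order of time and agent index, we may write $M\bar N_i(t)=S_i(M\bar n_i(t))$ for a standard Gaussian random walk $S_i$. We will use the exponential martingale bound
$$\mathbb P\big(\pm S_i(n)\ge\alpha+\alpha'n\text{ for some }n\big)\le e^{-2\alpha\alpha'},\qquad\alpha,\alpha'>0. \tag{3}$$

## IV. Exploration by Disagreement

In this section we prove that neither arm can be neglected while disagreement dominates the gap and the common error.

**Theorem 1 (*Forced Exploration*).** There is $c_0=c_0(A,\beta)\in(0,1/4]$ with the following property. For every index policy, arm $a$, probability vector $\pi$, and integer $T\ge2$ with $T\le c_0\epsilon$ and $T\Delta_a\le c_0v$,
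$$\mathbb P\big(\pi^\top\hat{\mathbf n}_a(T)\le c_0T\big)\le\exp\Big(-\frac{c_0v^2}{T\|\pi\|^2}\Big).$$
In particular, $\mathbb P(\bar n_a(T)\le c_0T)\le e^{-c_0\epsilon/T}$.

The idea is as follows. If an agent attributes a fraction $x\le1/2$ of the samples to arm $a$, its choice is essentially the sign of a martingale whose relative volatility is $x$ or $1-x$ at each step. The other agents determine which, in a complicated way. However they do so, such a martingale ends above zero with probability at least $x$. This is exactly enough to maintain the share $x$.

### A. Two Lemmas

For $0<x\le1/2$ and $V>0$, define
$$U(x,V,y)=\begin{cases}2x\,\Phi\big(\frac{y}{x\sqrt V}\big),&y\le0,\\[2pt]1-2(1-x)\,\Phi\big(\frac{-y}{(1-x)\sqrt V}\big),&y\ge0,\end{cases}$$
where $\Phi$ is the standard Gaussian distribution function, with density $\varphi$. Put $U(x,0,y)=\mathbb 1(y>0)$. This is the known solution of a volatility control problem of the type studied by McNamara [15]; see Peng and Zhou [16, Thm. 2]. We verify the properties that we need.

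**Lemma 1 (*Controlled Volatility*).** The following statements hold.

(i) If $\sigma\in[x,1-x]$, $q>0$, $V\ge0$, and $\zeta$ is standard Gaussian, then $\mathbb E\,U(x,V,y+\sigma\sqrt q\,\zeta)\ge U(x,V+q,y)$.

(ii) For $V>0$, $U$ is $1$-Lipschitz in $x$ and $V^{-1/2}$-Lipschitz in $y$.

(iii) For $V>0$, $U(x,V,y)\ge x+2\varphi(0)\,y/\sqrt V-y^2/V$.

**Proof:** Let $\alpha\le0$ be the argument of $\Phi$ in the definition. On both half-lines,
$$U_y=2\varphi(\alpha)/\sqrt V,\qquad U_x=2(\Phi(\alpha)-\alpha\varphi(\alpha)).$$
The second expression increases from $0$ to $1$ on $(-\infty,0]$, and (ii) follows.

The derivative $U_{yy}$ is continuous, has the sign of $-y$, and satisfies $|U_{yy}|\le1/V$. Since $U(x,V,0)=x$, Taylor's formula gives (iii).

Moreover, $U_V=\frac12x^2U_{yy}$ for $y\le0$ and $U_V=\frac12(1-x)^2U_{yy}$ for $y\ge0$. Hence $U_V\le\frac12\sigma^2U_{yy}$ everywhere, and Itô's formula gives (i) for $V>0$. The case $V=0$ follows by bounded convergence. $\square$

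The second lemma is Talagrand's transportation inequality [17] for the increasing triangular map [18], applied to a conditioned Gaussian measure, whose relative entropy is $h$.

**Lemma 2 (*Cost of Conditioning*).** Let $z$ be a standard Gaussian vector and let $G$ be a Borel set with $\mathbb P(z\in G)=e^{-h}>0$. There is a map $\chi$, whose $l$-th coordinate depends only on $z_1,\dots,z_l$, such that $z+\chi(z)$ has the law of $z$ given $z\in G$, and $\mathbb E\|\chi(z)\|^2\le2h$.

### B. Proof of Theorem 1

Let the event have probability $e^{-h}>0$. Then $T\ge4$, because $\hat n_a^k(T)\ge1$. Order the noise variables by time, apply Lemma 2, and run the policy with noise $z^j(s)+\chi^j(s)$. The event now holds almost surely. The vector $\mathbf z(s)$ is still standard Gaussian and independent of $\mathcal F_{s-1}$, and $\boldsymbol\xi_i(s)$ is $\mathcal F_{s-1}$-measurable. Thus the first sentence of Proposition 1(ii) still applies. All expectations in this proof refer to the modified process.

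*Step 1: one selection.* Fix $k$ and $4\le t<T$, and let $a'$ be the other arm. Put
$$w_{js}=P^{t-s+1}_{kj},\qquad q_r=P^{2r}_{kk},\qquad x=x^k(t)=\hat n_a^k(t)/t,$$
$$Z_i(r)=\sum_{s\le r}\sum_jw_{js}\xi_i^j(s)z^j(s),\qquad Y(x,r)=(1-x)Z_a(r)-xZ_{a'}(r).$$
With $B=t\Delta_a+\sum_{s\le t}\sum_jw_{js}|\chi^j(s)|$, we have
$$t\,x(1-x)\big(\hat\mu_a^k(t)-\hat\mu_{a'}^k(t)\big)\ge Y(x,t)-B.$$
If $x\le1/2$, the bonus of $a$ is at least that of $a'$. In that case, for every $\theta>0$,
$$\xi_a^k(t+1)\ge\mathbb 1(Y(x,t)>B)\ge\mathbb 1(Y(x,t)>\theta)-B/\theta.$$

Let $\psi(x)=\frac14-(\frac12-x)_+^2$, so that $\psi'(x)=(1-2x)_+$. We seek a lower bound on
$$\Gamma^k(t)=\mathbb E\big[\psi'(x)\,(\xi_a^k(t+1)-x)\big].$$
Define $F(x,y)=\psi'(x)(U(x,q_1,y)-x)$, with $F=0$ for $x\ge1/2$. The share $x$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, when $x\le 1/2$ the increment $Y(x,t)-Y(x,t-1)$ is centered Gaussian with variance between $x^2q_1$ and $(1-x)^2q_1$. Lemma 1(i) with $V=0$ gives
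$$\Gamma^k(t)\ge\mathbb E\,F\big(x,Y(x,t-1)-\theta\big)-\mathbb EB/\theta. \tag{4}$$

To go further back in time we freeze the share. Let $\ell=\lceil\sqrt t\rceil$ and
$$x_0=\frac1t\sum_{s\le t-\ell}\sum_jw_{js}\xi_a^j(s).$$
Since $t-\ell\ge2$, we have $1/t\le x_0\le x$. By Lemma 1(ii), $F$ is $3$-Lipschitz in $x$ and $(\sqrt A/v)$-Lipschitz in $y$. With $Z=Z_a(t-1)+Z_{a'}(t-1)$, it follows that
$$F\big(x,Y(x,t-1)-\theta\big)\ge F\big(x_0,Y(x_0,t-1)\big)-K\frac\theta v-K(x-x_0)\Big(1+\frac{|Z|}v\Big). \tag{5}$$

Write $Z_i^\circ=Z_i(t-\ell)$, $Y^\circ=Y(x_0,t-\ell)$, and $V=q_1+\dots+q_\ell\ge v^2/A$. Apply Lemma 1(i) at the times $t-1,\dots,t-\ell+1$, and then Lemma 1(iii):
$$\mathbb E\,F\big(x_0,Y(x_0,t-1)\big)\ge\frac{2\varphi(0)}{\sqrt V}\,\mathbb E[\psi'(x_0)Y^\circ]-\frac{\mathbb E[(Y^\circ)^2]}V. \tag{6}$$
Here $\mathbb EZ_a^\circ=0$, and
$$|\psi'(x_0)Y^\circ-Z_a^\circ|\le3x_0|Z_a^\circ|+x_0|Z_{a'}^\circ|,\qquad(Y^\circ)^2\le(Z_a^\circ)^2+x_0(Z_{a'}^\circ)^2. \tag{7}$$

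*Step 2: the error terms.* Suppose $0\le X\le1$ and $Z'$ is sub-Gaussian with parameter $\sigma^2$. Splitting at $|Z'/\sigma|^2=12\ln t$ gives
$$\mathbb E\big[X|Z'/\sigma|^m\big]\le K(\ln t\;\mathbb EX+t^{-2}),\qquad m=1,2. \tag{8}$$

The variable $Z$ has parameter at most $Kv^2+t/M\le Kv^2$, because $t\le\epsilon$. So the last term of (5) has expected magnitude at most $K(\ln t\;\mathbb E[x-x_0]+t^{-2})$.

Next, split the weights in $Z_i^\circ$ as $(w_{js}-1/M)+1/M$. The first part has parameter at most $Kv^2\ell^{-\beta}$, and the second has variance at most $t/M$. By (8) and $x_0\ge1/t$,
$$\mathbb E\big[x_0|Z_i^\circ/v|^m\big]\le K\big(t^{-\beta/4}\ln t\;\mathbb Ex+\sqrt{t/\epsilon}\big),\qquad m=1,2.$$

Finally, Proposition 1(i) and (ii) give
$$\frac{\mathbb E[(Z_a^\circ)^2]}{v^2}\le\frac t\epsilon+9A\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{s\le t-\ell}\sum_j\frac{w_{js}\,\mathbb E\xi_a^j(s)}{(t-s+1)^{1+\beta}}.$$
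Inserting these estimates in (4)–(7) yields
$$-\Gamma^k(t)\le K\Big(\frac{\mathbb EB}\theta+\frac\theta v+\sqrt{t/\epsilon}+\ln t\;\mathbb E[x-x_0]+t^{-\beta/4}\ln t\;\mathbb Ex+\Sigma\Big). \tag{9}$$

*Step 3: averaging over agents.* Let $\pi_t=P^{T-t}\pi$, and define
$$\rho(s)=\mathbb E[\pi_{s-1}^\top\boldsymbol\xi_a(s)],\qquad X(t)=\mathbb E[\pi_t^\top\mathbf x(t)],\qquad\Psi(t)=\mathbb E\sum_k\pi_t^k\,\psi(x^k(t)).$$
Since $\pi_t^\top P^{t-s+1}=\pi_{s-1}^\top$, we have $X(t)=\frac1t\sum_{s\le t}\rho(s)$. Also $X(t)/4\le\Psi(t)\le X(t)$. The shares obey
$$\mathbf x(t+1)=P\Big(\mathbf x(t)+\frac{\boldsymbol\xi_a(t+1)-\mathbf x(t)}{t+1}\Big).$$
We use the concavity of $\psi$, the bound $\psi(x+y)\ge\psi(x)+\psi'(x)y-y^2$, and $(\xi-x)^2\le\xi+x$. They give
$$\Psi(t+1)\ge\Psi(t)+\frac{\sum_k\pi_t^k\,\Gamma^k(t)}{t+1}-\frac{\rho(t+1)+X(t)}{(t+1)^2}. \tag{10}$$

Set
$$\omega(t)=\frac{t\Delta_a+\|\pi\|\sqrt{2th}}v+\sqrt{t/\epsilon},$$
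and suppose for now that $\omega(T)\le1$. Since $\|\pi_s\|\le\|\pi\|$, Lemma 2 and the Cauchy–Schwarz inequality show that the $\pi_t$-average of $\mathbb EB$ is at most $v\,\omega(t)$. Choose $\theta=v\sqrt{\omega(t)}$. Then (9) and (10) give
$$\Psi(t)-\Psi(t+1)\le\frac Kt\bigg[\sqrt{\omega(t)}+\frac{\ln t}t\sum_{s=t-\ell+1}^{t+1}\rho(s)+\frac{\ln t}{t^{1+\beta/4}}\sum_{s\le t}\rho(s)+\sum_{s\le t-\ell}\frac{\rho(s)}{(t-s+1)^{1+\beta}}\bigg].$$

*Step 4: summing over time.* Let $4\le n<n'\le\min\{2n,T\}$, and sum over $n\le t<n'$. The total coefficient of any one $\rho(s)$ inside the brackets is at most
$$K\big(n^{-1/2}\ln n+n^{-\beta/4}\ln n+n^{-\beta/2}\big)\le Kn^{-\beta/5}.$$
Since $\frac1n\sum_{s\le n'}\rho(s)\le8\Psi(n')$, we obtain
$$\Psi(n)\le(1+Kn^{-\beta/5})\,\Psi(n')+K\sqrt{\omega(n')}.$$

Iterate along $4,8,16,\dots,T$. The product of the factors $1+Kn^{-\beta/5}$ is bounded. The additive terms are dominated by a geometric series, because $\omega(t)\le\omega(T)\sqrt{t/T}$. As $\Psi(4)\ge\psi(1/4)>0$, there is $c_1\in(0,1]$ such that
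$$X(T)+\sqrt{\omega(T)}\ge c_1.$$
This inequality also holds if $\omega(T)>1$.

In the modified process $X(T)\le c_0$. Hence, if $c_0$ is small enough in terms of $c_1$,
$$\|\pi\|\sqrt{2Th}/v\ge c_1^2/4-c_0-\sqrt{c_0}\ge\sqrt{2c_0}.$$
This is the required lower bound on $h$. The last claim of the theorem is the case $\pi=\mathbf 1/M$. $\square$

**Corollary 1 (*Regret of Any Index Policy*).** For every index policy and every $T\ge2$,
$$R(T)\ge c\,\min\{MT\Delta,\ \sqrt{M\epsilon},\ M\epsilon\Delta\}.$$

**Proof:** Let $T'=\lfloor c_0\min\{T,v/\Delta,\epsilon\}\rfloor$. If $T'<2$, the initial samples give the bound. Otherwise Theorem 1 shows that $\bar n_2(T')>c_0T'$ with probability at least $1-1/e$. $\square$

## V. Optimistic Cooperative Decision-Making

In this section we apply Theorem 1 to the best arm in order to bound regret from above. We first treat general index policies and then specialize to coop-UCB2.

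### A. Counting Suboptimal Selections

Fix $\vartheta\in(0,1)$ and let $b=\min\{c_0/3,\vartheta\}$. For $t\ge2$, call the pair $(k,t)$ *regular* if
$$\hat n_1^k(t)\ge\min\{bt,\ \vartheta\bar n_1(t)\}.$$
Every regular pair satisfies $\hat n_1^k(t)\ge b\bar n_1(t)$.

**Lemma 3 (*Accuracy of Local Counts*).** For every index policy and agent $k$, the expected number of times $t$ at which $(k,t)$ is not regular is at most $K$.

**Proof:** Let $t_*=\lceil(9A\epsilon/(1-\sqrt\vartheta))^{1/(1+\beta)}\rceil$. By Proposition 1(i), all entries of $P^{t_*}$ are at least $\sqrt\vartheta/M$. Hence $\hat n_1^k(t)\ge\sqrt\vartheta\,\bar n_1(t-t_*)$. At an irregular time $t\ge t_*+2$ we therefore have
$$\bar n_1(t-t_*)<\sqrt\vartheta\,\bar n_1(t)\qquad\text{and}\qquad\bar n_1(t-t_*)\le K_1t_*. \tag{11}$$
The second inequality follows from the first, since $\bar n_1(t)\le\bar n_1(t-t_*)+t_*$.

The sequence $\bar n_1$ is nondecreasing and is at least 1 from time 2. So (11) holds at most $K\ln t_*$ times in each residue class modulo $t_*$. There are thus always at most $Kt_*\ln t_*\le K\epsilon$ irregular times. This proves the lemma when $\epsilon$ is bounded by a constant.

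Otherwise, let $t_1=\lfloor\epsilon^{1/(1+\beta/2)}\rfloor$. We may assume that $t_*+2\le t_1\le c_0\epsilon$ and $K_1t_*\le c_0t_1$. By (11), an irregular time $t>2t_1$ forces $\bar n_1(t_1)\le c_0t_1$. By Theorem 1 this has probability at most $e^{-c_0\epsilon/t_1}\le K/\epsilon$. Such times therefore contribute at most $K$.

For $4\le t\le2t_1$, let $T'=\lfloor t/2\rfloor$ and let $\pi$ be row $k$ of $P^{t-T'}$. Then $\hat n_1^k(t)\ge\pi^\top\hat{\mathbf n}_1(T')$ and $\|\pi\|^2\le P^{2T'}_{kk}$. Consequently,
$$T'\|\pi\|^2/v^2\le A\,T'^{-\beta}+T'/\epsilon\le(A+1)\,T'^{-\beta/2}.$$
Theorem 1 gives $\mathbb P(\hat n_1^k(t)<bt)\le\exp(-ct^{\beta/2})$, which is summable. $\square$

Call a regular pair $(k,t)$ *pessimistic* if
$$\bar N_1(t)+\hat n_1^k(t)\,C_1^k(t)\le-\Delta\,\hat n_1^k(t)/4.$$
This condition involves the common error but not the disagreement. Define
$$\tau_0=1+\frac v\Delta+\frac1{M\Delta^2}.$$

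**Proposition 2 (*Suboptimal Selections*).** Consider an index policy. Let $\tau\ge\tau_0$ be such that $C_2^k(t)\le\Delta/4$ whenever $\hat n_2^k(t)\ge\tau$ and $t\le T$. Let $\varsigma\in[2,T]$ be a stopping time, and let $\Pi$ be the number of pessimistic pairs with $t<\varsigma$. Then
$$\mathbb E[\bar n_2(\varsigma)]\le K\big(\tau+\mathbb E[\Pi]/M\big).$$

**Proof:** Let $\Xi=\sup_t\big(4\bar N_2(t)/\Delta-\bar n_2(t)/2\big)_+$. By (3), $\mathbb P(\Xi>y)\le e^{-M\Delta^2y/16}$, so $\mathbb E\Xi\le16\tau$. For a constant $K_0\ge1$ chosen below, put
$$\Lambda=K_0\tau+\bar n_2(\varsigma)/2+\Xi.$$

Suppose that agent $k$ selects arm 2 at time $t+1$, where $2\le t<\varsigma$. Then one of the following holds:

- (a) $\hat n_2^k(t)<\Lambda$;
- (b) $(k,t)$ is irregular or pessimistic;
- (c) $D_1^k(t)\le-b\Delta\bar n_1(t)/4$;
- (d) $D_2^k(t)\ge K_0\tau\Delta/4$.

Indeed, if (b) and (c) fail, the index of arm 1 exceeds $m_1-\Delta/2$. If (a) also fails, selecting arm 2 requires $N_2^k(t)\ge\Delta\Lambda/4$. Subtracting $\bar N_2(t)\le\frac\Delta4(\Xi+\bar n_2(\varsigma)/2)$ gives (d).

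*Case (a).* Along a fixed sample path, consider $\sum_k\min\{\hat n_2^k(t),\Lambda+1\}$. Each selection of type (a) adds 1 to this sum, and by concavity averaging does not decrease it. The sum equals $M$ at time 2, so there are at most $M\Lambda$ such selections.

*Case (b).* By Lemma 3, the expected number is at most $KM+\mathbb E\Pi$.

*Case (c).* Let $T_0=\lceil\min\{\tau,\epsilon\}\rceil+1$. For $1\le y\le c_0^2\min\{\tau,\epsilon\}/2$, Theorem 1 at time $\lceil y/c_0\rceil$ gives $\mathbb P(\bar n_1(T_0)\le y)\le e^{-cT_0/y}$. Since $\bar n_1(T_0)\ge1$, it follows that $\mathbb E[\bar n_1(T_0)^{-4}]\le KT_0^{-4}$.

Multiply Proposition 1(iii) by $\bar n_1(t)^{-2}$, which is $\mathcal F_{t-1}$-measurable and nonincreasing, and sum:
$$\mathbb E\sum_{t>T_0}\frac{\|\mathbf D_1(t)\|^2}{\bar n_1(t)^2}\le\mathbb E\frac{H_1(T_0)}{\bar n_1(T_0)^2}+K\epsilon\,\mathbb E\frac1{\bar n_1(T_0)}\le\frac{K\epsilon}{T_0}.$$
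The last step uses the Cauchy–Schwarz inequality and Proposition 1(iv). The expected number of pairs satisfying (c) is thus at most
$$MT_0+\frac{K\epsilon}{\Delta^2T_0}\le3M\tau+KM\max\Big\{\frac{v^2}{\Delta^2\tau},\frac1{M\Delta^2}\Big\}\le KM\tau.$$

*Case (d).* Summing Proposition 1(iii) up to $\varsigma$ gives $\mathbb E\sum_{t\le\varsigma}\|\mathbf D_2(t)\|^2\le K\epsilon\,\mathbb E\bar n_2(\varsigma)$. Since $\tau\Delta\ge v$, the expected number of pairs satisfying (d) is at most $KK_0^{-2}M\,\mathbb E\bar n_2(\varsigma)$. Choose $K_0$ so that $KK_0^{-2}\le1/4$.

Adding the four cases and the initial samples gives
$$\mathbb E\bar n_2(\varsigma)\le K\tau+\mathbb E\Pi/M+\tfrac34\,\mathbb E\bar n_2(\varsigma),$$
and the proposition follows. $\square$

### B. Regret of the coop-UCB2 Algorithm

**Theorem 2 (*Exact Order of the Regret*).** For $T\ge3$, let
$$\mathcal B(T)=M\Delta+\frac{\ln T}\Delta+\sqrt{M\epsilon}+\sqrt{Mf(T)\ln T}.$$
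The coop-UCB2 algorithm satisfies $R(T)\le K\mathcal B(T)$. If $T\ge K(\mathcal B(T)/(M\Delta))^2$, it also satisfies $R(T)\ge c\,\mathcal B(T)$.

**Proof:** *Upper bound.* By (1), Proposition 2 applies with $\varsigma=T$ and $\tau=K\mathcal B(T)/(M\Delta)$. Take $\vartheta=\gamma^{-1/3}$. At a pessimistic pair, one of the two alternatives in the definition of regularity holds.

If $\hat n_1^k(t)\ge bt$, then $\bar N_1(t)\le-b\Delta t/4$. By Proposition 1(ii) this has probability at most $e^{-cM\Delta^2t}$. The sum over $t$ is at most $K/(M\Delta^2)$.

If $\hat n_1^k(t)\ge\vartheta\bar n_1(t)$, then $S_1(n)\le-\sqrt{2\gamma\vartheta\,n\ln t}$ for some $n\in[M,Mt]$. Cover this range by at most $K\ln t$ intervals whose endpoints have ratio $1/\vartheta$. On each interval, Doob's maximal inequality bounds the probability by $t^{-\gamma\vartheta^2}$. Since $\gamma\vartheta^2>1$, the sum over $t$ is at most $K$.

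Therefore $\mathbb E\Pi\le KM\tau$, and $R(T)\le KM\Delta\tau$.

*Lower bound.* We treat the four terms of $\mathcal B(T)$ separately. Initialization costs $M\Delta$.

For the second term we use the change of measure of Lai and Robbins. Let $\mathbb P'$ be the law when the mean of arm 2 is raised to $m_1+\Delta$. The Bretagnolle–Huber inequality and the divergence decomposition [19, Thm. 14.2, Lem. 15.1] give
$$\mathbb P(\bar n_2(T)>T/2)+\mathbb P'(\bar n_2(T)\le T/2)\ge\tfrac12e^{-2\Delta R(T)}.$$
The upper bound applies to both instances, so the left side is at most $K\tau/T$. This is at most $1/(2\sqrt T)$ under the hypothesis on $T$. Hence $R(T)\ge\ln T/(4\Delta)$.

If $v/\Delta\le\epsilon$, Corollary 1 gives the third term. Otherwise $\sqrt{M\epsilon}<1/\Delta$, and the second term dominates it.

For the fourth term, let $g=\sqrt{f(T)\ln T/M}$. We may assume that $g\ge K_2(v+1/(M\Delta))$ for a large constant $K_2$, since otherwise the earlier terms suffice. Suppose that $\mathbb E\bar n_2(T)\le g/(64\Delta)$, and let $T/2\le t<T$.

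If $\hat n_2^k(t)\le g/(8\Delta)$, then $\hat n_1^k(t)\ge T/4$ and $C_1^k(t)\le\Delta$. Also $\hat n_2^k(t)C_2^k(t)\ge g/\sqrt2$. Comparing the indices, agent $k$ can select arm 1 at time $t+1$ only if
$$\hat n_2^k(t)>g/(8\Delta),\qquad\text{or}\qquad N_1^k(t)>\Delta T/4,\qquad\text{or}\qquad N_2^k(t)\le-g/4.$$
Averaged over $k$, the first event has probability at most $1/8$ by Markov's inequality. By Proposition 1(ii), the other two have probabilities at most
$$K\Big(\frac{v^2}{\Delta^2T^2}+\frac1{M\Delta^2T}\Big)\qquad\text{and}\qquad K\Big(\frac{v^2}{g^2}+\frac1{M\Delta g}\Big).$$
Both are at most $1/8$ when the constants are large enough. Thus $\mathbb E\bar n_2(T)\ge T/8>g/(64\Delta)$, a contradiction. We conclude that $R(T)\ge Mg/64$. $\square$

**Remark 1 (*The Role of $f$*).** In [5], $f$ is introduced so that it eventually exceeds $\epsilon_c^k$, and the regret bound pays for the waiting time $f^{-1}(\epsilon_c^k)$. In the present setting there is no such cost, and $f=0$ is best up to constants. When $\epsilon_c^k$ is the same for all agents, coop-UCB is the case $f=\epsilon_c^k$. Its use of the graph structure therefore adds a term $\sqrt{M\epsilon_c^k\ln T}$ that is avoided by ignoring the graph.

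## VI. Greedy Cooperative Decision-Making

In this section we show what the group obtains in return for the regret $\sqrt{M\epsilon}$. The *coop-greedy* algorithm is the index policy with $C_i^k=0$. Its selection rule uses neither $M$ nor the reward variance. Let $\mathcal H$ be the event that the group selects the best arm only finitely often, and define
$$\mathcal E=M\Delta^2\tau_0=1+M\Delta^2+\Delta\sqrt{M\epsilon}.$$

**Theorem 3 (*Reliability and Regret of coop-greedy*).** The coop-greedy algorithm satisfies
$$e^{-K\mathcal E}\le\mathbb P(\mathcal H)\le Ke^{-c\mathcal E}.$$
Moreover,
$$c\big(M\Delta+\sqrt{M\epsilon}+MT\Delta\,e^{-K\mathcal E}\big)\le R(T)\le K\big(M\Delta+\sqrt{M\epsilon}+MT\Delta\,e^{-c\mathcal E}\big),$$
where the upper bound holds for $T\ge2$ and the lower bound for $T\ge K\tau_0$.

**Proof:** *Upper bounds.* These are immediate for bounded $\mathcal E$, so assume that $\mathcal E\ge18/c_0$. Take $\vartheta=1/2$ and $T_1=\lceil\tau_0\rceil$. We claim that
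$$\mathbb P(\bar n_1(T_1)\le c_0\tau_0)\le e^{-c_0\mathcal E/18}. \tag{12}$$
If $\tau_0\le3$, the event is empty. Otherwise $v/\Delta\ge\tau_0/3$, so $\epsilon/T_1\ge\mathcal E/18$ and Theorem 1 applies.

Let $\varsigma$ be the first $t\ge T_1$ with $\bar N_1(t)\le-b\Delta\bar n_1(t)/4$. By (3), the probability that $S_1(n)\le-b\Delta n/4$ for some $n\ge c_0M\tau_0$ is at most $e^{-c\mathcal E}$.

No pair with $T_1\le t<\varsigma$ is pessimistic. Apply Proposition 2 to $\min\{\varsigma,T\}$ with $\tau=\tau_0$, and let $T\to\infty$. Together with (12), this gives
$$\mathbb P(\varsigma<\infty)\le2e^{-c\mathcal E},\qquad\mathbb E\big[\bar n_2(\infty)\,\mathbb 1(\varsigma=\infty)\big]\le K\tau_0. \tag{13}$$
Since $\bar n_2(\infty)=\infty$ on $\mathcal H$, we have $\mathbb P(\mathcal H)\le\mathbb P(\varsigma<\infty)$. The regret bound also follows from (13), because $M\Delta\tau_0\le2(M\Delta+\sqrt{M\epsilon})$ when $\mathcal E\ge2$.

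*Lower bounds.* Regard $\mathcal E$ and $\tau_0$ as functions of the gap. Choose $K_3\ge18/c_0$ so that the probability in (13) is at most $1/4$ whenever $\mathcal E\ge K_3$. Let $\Delta'\ge\Delta$ be the least gap with $\mathcal E(\Delta')\ge K_3$. Then $\mathcal E(\Delta')\le K_3\mathcal E(\Delta)$ and $\tau_0(\Delta')\le\tau_0(\Delta)$.

Let $\mathbb P'$ be the law when the mean of arm 1 is lowered to $m_2-\Delta'$. Let $\mathcal H_n$ be the event that the group selects arm 1 at most $n$ times in total. By (13) with the arms exchanged and Markov's inequality, $\mathbb P'(\mathcal H_n)\ge1/2$ for $n=\lceil KM\tau_0(\Delta')\rceil$.

The event $\mathcal H_n$ is determined by the rewards of arm 2 and the first $n$ rewards of arm 1. On these variables $d\mathbb P'/d\mathbb P$ has second moment $e^{n(\Delta+\Delta')^2}$. The Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal H)\ge\mathbb P(\mathcal H_n)\ge\tfrac14e^{-4n\Delta'^2}\ge e^{-K\mathcal E}.$$

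For $T\ge K\tau_0$, arm 2 is selected at least $MT/2$ times on $\mathcal H_n$. This gives the last term of the regret bound, and initialization gives the first. If $v/\Delta\le\epsilon$, Corollary 1 gives the middle term. Otherwise $\mathcal E\le3$, and the last term is at least $cMT\Delta\ge c\sqrt{M\epsilon}$. $\square$

**Remark 2 (*When the Bonus Matters*).** For $T\le e^{c\mathcal E}$, coop-greedy has regret at most $K(M\Delta+\sqrt{M\epsilon})$. By Theorem 2, coop-UCB2 does no better in order wherever its lower bound applies. Over these horizons, the initial samples and the disagreement supply all the exploration that is needed.

## VII. Illustrations

In this section we verify Assumption 1 for three families and interpret the bounds. We use $\epsilon\ge\operatorname{tr}P^2$ and $P^2_{kk}\ge1/(d_{\max}+1)$.

**Example 1 (*Expanders*).** Consider a $d$-regular graph with $\kappa=d/(d+1)$ and $|\lambda_p|\le\lambda<1$ for $p\ge2$. Then
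$$P^2_{kk}=\frac1{d+1},\qquad P^{2s}_{kk}-\frac1M\le\frac{\lambda^{2s-2}}{d+1},\qquad\frac M{d+1}\le\epsilon\le\frac M{(d+1)(1-\lambda^2)}.$$
Assumption 1 holds with $\beta=1$ and $A$ depending only on $\lambda$. The network term in the regret has order $M/\sqrt d$, and the failure exponent has order $1+M\Delta^2+M\Delta/\sqrt d$.

For fixed $d$ and $f(t)=\sqrt{\ln t}$, the bounds of [5], [6] contain a term $\Delta\,e^{\Omega(M^2)}$. Theorem 2 shows that the true network term has order $M$.

Now take $T=M$ and $\Delta=M^{-1/2}$. By Corollary 1, every index policy has regret $\Omega(M)$, whereas the bound of [8] for DDUCB is $O(\sqrt M\ln M)$. The advantage of withholding unmixed rewards is therefore polynomial in $M$, and no retuning of the bonus recovers it.

**Example 2 (*Tori*).** Consider a discrete torus with equal sides in fixed dimension $d\ge3$, with $\kappa=1/2$. The eigenvalue at frequency $\theta$ lies in $[0,e^{-c\|\theta\|^2}]$, with constants depending on $d$. Summing over nonzero frequencies gives $P^{2s}_{kk}-1/M\le Ks^{-d/2}$. Assumption 1 holds with $\beta=1/2$, and $\epsilon$ has order $M$. The regret and the failure exponent thus have the same order as on a bounded-degree expander, although the spectral gap tends to zero.

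**Example 3 (*Step Size on the Complete Graph*).** Here $P=\lambda I+(1-\lambda)J$, where $\lambda=1-\kappa M/(M-1)$. For $0\le\lambda\le1/2$, Assumption 1 holds with $A=4/3$ and $\beta=1$, and
$$\epsilon=1+\frac{(M-1)\lambda^2}{1-\lambda^2}.$$
Maximizing the last term of Theorem 3 over $\Delta$ shows that coop-greedy satisfies
$$R(T)\le K\big(M\Delta+\sqrt{M\epsilon}+T\sqrt{M/\epsilon}\big).$$
For $T\le M$, the choice $\lambda=\frac12\sqrt{T/M}$ makes $\epsilon$ of order $T$, so $R(T)\le K(M\Delta+\sqrt{MT})$. Apart from initialization, this is the minimax order for a fusion center with $MT$ samples [19, Ch. 15].

Exact averaging, $\lambda=0$, gives $\epsilon=1$. At $\Delta=M^{-1/2}$, Theorem 3 then gives $R(T)\ge cT\sqrt M$ for $T\ge K$. A slightly smaller consensus step improves the worst case over gaps $\Delta\le\sqrt{T/M}$ by a factor of order $\sqrt T$.

## VIII. Final Remarks

We showed that the disagreement left by running consensus acts as an exploration mechanism, and that the diagonal part of the explore-exploit centrality measures its strength. It costs the group regret of order $\sqrt{M\epsilon}$ and adds order $\Delta\sqrt{M\epsilon}$ to the failure exponent of greedy agents.

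Our results determine orders rather than constants, and they leave two cases open. With three or more arms, a sample may involve neither of the two arms being compared, so the lower volatility bound in Lemma 1 is lost. On cycles and two-dimensional grids, Assumption 1 does not hold uniformly in $M$, and old rewards contribute substantially to the disagreement. A scaling heuristic suggests a failure exponent of order $M\Delta^{2/3}$ on long cycles, but we have not proved this.
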